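# Empirical Riemannian Bilevel Optimization under the Polyak–Łojasiewicz Condition: An $n^{-3/4}$ Law and Its Repair by Spectral Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Riemannian bilevel problems learned from $n$ samples. The population lower level satisfies a local Polyak–Łojasiewicz condition and has a compact manifold of minimizers, on which the upper-level objective is constant. The hyper-objective is then smooth and independent of the selected minimizer. We show that the selection nevertheless changes the statistical rate. When the sampling noise is rich enough, a global solution of the empirical problem has expected excess risk $(\Lambda+o(1))\,n^{-3/4}$, in place of the usual $O(1/n)$. We give a formula for $\Lambda$ and characterize when it is positive. For degenerate noise the risk can be of order $n^{-1/2}$. Finally, $O(\log n)$ steps with a kernel-preserving spectrally clipped Hessian, on the same data, restore the optimal rate $O(1/n)$.

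## 1 Introduction

In bilevel learning, both levels are expectations over data. We consider

$$\min_{x\in\mathcal U_x} F(x):=f(x,y^\star(x))\quad\text{such that}\quad y^\star(x)\in\mathcal M^\star(x):=\arg\min_{y\in\mathcal U_y}g(x,y),\tag{1}$$

where $\mathcal U_x,\mathcal U_y$ are compact subsets of Riemannian manifolds, $f=\mathbb E f_\xi$ and $g=\mathbb E g_\xi$. The learner has only the averages $f_n,g_n$ over $n$ independent samples.

Li et al. [8] recently extended Riemannian bilevel optimization from geodesically strongly convex lower levels [6] to Polyak–Łojasiewicz (PL) lower levels, whose minimizers can form a manifold. They use two ingredients. The first is a *compatibility* condition: $f(x,\cdot)$ is constant on $\mathcal M^\star(x)$. The second is a *kernel-preserving spectral clip*, which discards the small eigenvalues of the lower-level Hessian. Their stochastic analysis imposes PL and compatibility on the individual sample losses.

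A main source of compatible problems is symmetry. Often, however, the data distribution is symmetric and the sample is not. Sampling then breaks the manifold of minimizers into isolated points, and the noise decides which one is selected. We ask: *if the choice of minimizer is irrelevant to the population problem, is it also irrelevant to the rate at which that problem is learned?*

**Our contributions.** **(i)** We show that the answer is no. For a fixed smooth problem with rich noise, empirical risk minimization has expected excess risk $(\Lambda+o(1))n^{-3/4}$. We identify $\Lambda$, characterize its positivity, and find the exact asymptotics of the rare events that produce it. **(ii)** We prove the upper bound $O(n^{-3/4})$ whenever the noise separates the points of the minimizer manifold. Without separation the sharp general rate is $n^{-1/2}$. **(iii)** We show that the clipped iteration has excess risk $O(1/n)$ with no nondegeneracy condition on the noise. It is thus polynomially more accurate than solving the empirical problem exactly. Related work is discussed in Appendix A.

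## 2 Preliminary

**Notation.** The manifolds $\mathcal M_x,\mathcal M_y$ are smooth and complete, of dimensions $d_x,d_y$. As in [6, 8], $\mathcal G_x,\mathcal G_y$ are partial Riemannian gradients and $\mathcal G^2_{xy}$ is the cross-derivative. We write $H=\mathrm{Hess}_y\,g$, $g^\star(x)=\min_y g(x,y)$ and $\varepsilon=n^{-1/2}$. Constants $c,C>0$ depend on the problem, but not on $n$ or the sample.

**Assumption 1** (Regularity). *The losses $f_\xi,g_\xi$ are smooth on a fixed neighborhood of $\mathcal U_x\times\mathcal U_y$. For each $j$, their $C^j$ norms are bounded uniformly in $\xi$.*

**Assumption 2** (Population PL geometry). *For $x$ in a neighborhood of $\mathcal U_x$, the set $\mathcal M^\star(x)$ is connected and lies in the interior of $\mathcal U_y$. The graph $\{(x,y):y\in\mathcal M^\star(x)\}$ is a smooth embedded submanifold of dimension $d_x+k$, with $1\le k<d_y$, on which $H$ has rank $d_y-k$.*

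This is the parametric Morse–Bott condition of [1] and [8, Lemma 28]. For fixed $x$, the Morse–Bott property is equivalent to a local PL inequality [11]. We do not assume PL away from the minimizers. By compactness, the nonzero eigenvalues of $H$ on the graph over $\mathcal U_x$ lie in an interval $[\mu,L_g]$ with $\mu>0$.

**Assumption 3** (Compatibility and identifiability). *The function $f(x,\cdot)$ is constant on $\mathcal M^\star(x)$. The function $F$ has a unique minimizer $x^\star$ on $\mathcal U_x$, which is interior and satisfies $\mathrm{Hess}\,F(x^\star)\succ0$.*

By the dimension count in [8, Lemma 28], the graph projects submersively onto the $x$ variable. Hence $F$ is smooth, and at every point of the graph

$$\mathcal GF=\mathcal G_xf-\mathcal G^2_{xy}g\,[H^\dagger\mathcal G_yf].\tag{2}$$

The *excess risk* is $R(x):=F(x)-F(x^\star)$. Near $x^\star$ we use coordinates in which $x^\star=0$ and $R(x)=\frac12|x|^2+O(|x|^3)$.

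Put $M:=\mathcal M^\star(x^\star)$, with its intrinsic distance $d$. Since the projection is proper, there is a smooth family of diffeomorphisms $\sigma(x,\cdot):M\to\mathcal M^\star(x)$ for small $x$, with $\sigma(0,z)=z$. The horizontal lifts of [8] give one.

**Noise fields.** Let $a=g_\xi-g$ and $b=f_\xi-f$. Each sample defines three functions on $M$:

$$U_\xi(z)=a(0,z),\qquad W_\xi(z)=\nabla_x\big[a(x,\sigma(x,z))\big]_{x=0},\qquad V_\xi(z)=\big(b-\langle H^\dagger\mathcal G_yf,\mathcal G_ya\rangle\big)(0,z).\tag{3}$$

The first selects a minimizer. The second describes how $x$ affects the selection. The third is the first-order error in the upper-level value.

Let $Y=(U,W,V)$ be the centered Gaussian field with the covariance of $(U_\xi,W_\xi,V_\xi)$. We view it in a Sobolev Hilbert space $\mathsf H$ that embeds in $C^4$.

**Assumption 4** (Separation). *$\mathrm{Var}(U(z)-U(z'))\ge c\,d(z,z')^2$ for all $z,z'\in M$.*

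We call the noise *rich* if $\mathrm{Var}\,\ell(U_\xi)>0$ for every nonzero continuous linear functional $\ell$ on $C^\infty(M)$ that vanishes on constants. Richness implies Assumption 4: apply it to differences and directional derivatives, and use compactness.

**The tie measure.** Take an orthogonal Karhunen–Loève expansion $Y=\sum_i\omega_iE_i$, and let $\iota_i$ be the first component of $E_i$. Since $\sum_i\|\iota_i\|_{C^1}^2<\infty$, Assumption 4 gives a finite $D$ such that $\iota=(\iota_1,\dots,\iota_D)$ satisfies

$$|\iota(z)-\iota(z')|\ge c\,d(z,z').\tag{4}$$

Fix such a $D$. Write $Y^\omega=Y^0+\sum_{i\le D}\omega_iE_i$, where the remainder $Y^0$ is independent of $\omega\in\mathbb R^D$. Let $\varphi_D$ be the standard Gaussian density.

A function on $M$ has a *simple tie* if it has exactly two global minimizers $z_1,z_2$, both nondegenerate. Given $Y^0$, let $\mathcal T$ be the set of $\omega$ for which $U^\omega$ has a simple tie. Near a point of $\mathcal T$, the two local minimizers depend smoothly on $\omega$, and their gap satisfies

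$$\Delta(\omega):=U^\omega(z_2)-U^\omega(z_1),\qquad \nabla\Delta=\iota(z_2)-\iota(z_1)\neq0.$$

Thus $\mathcal T$ is a hypersurface. Define a measure $\mathsf t$ on fields by

$$\int\Phi\,d\mathsf t:=\mathbb E\int_{\mathcal T}\Phi(Y^\omega)\,\frac{\varphi_D(\omega)}{|\nabla\Delta(\omega)|}\,d\mathcal H^{D-1}(\omega),$$

where $\mathcal H^{D-1}$ is surface measure. It measures the probability of a near-tie per unit of gap. With $[W]=W(z_1)-W(z_2)$ and $[V]=V(z_1)-V(z_2)$, set

$$\Lambda:=\frac{\sqrt2}{3}\int|[W]|\,|[V]|^{3/2}\,d\mathsf t.\tag{5}$$

## 3 Methods and Statistical Guarantees

**Empirical solutions.** Let $\mathcal M_n(x)=\arg\min_{\mathcal U_y}g_n(x,\cdot)$. A measurable pair $(\hat x_n,\hat y_n)\in\mathcal U_x\times\mathcal U_y$ is an *empirical solution* if

$$\hat y_n\in\mathcal M_n(\hat x_n),\qquad f_n(\hat x_n,\hat y_n)\le\inf_{x\in\mathcal U_x}\ \max_{y\in\mathcal M_n(x)}f_n(x,y)+\frac1n.\tag{6}$$

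This covers global solutions under optimistic, pessimistic or any other tie-breaking.

**Clipped iteration.** Fix $0<\mu_c<\mu$. For a self-adjoint $A$ with eigenpairs $(\lambda_i,e_i)$, the clipped pseudoinverse of [8] is

$$\mathcal S[A]^\dagger=\sum_{|\lambda_i|\ge\mu_c}\min\{|\lambda_i|,L_g\}^{-1}e_ie_i^*.$$

We run the exact-solve variant of their method on the empirical objectives, which need not be PL or compatible.

> **Algorithm 1** (Clipped iteration on the sample). Given $(x_1,y_1)\in\mathcal U_x\times\mathcal U_y$, for $t=1,\dots,T$, with all derivatives evaluated at $(x_t,y_t)$:
>
> 1. $w_t\leftarrow\mathcal G_xf_n-\mathcal G^2_{xy}g_n\big[\mathcal S[\mathrm{Hess}_y\,g_n]^\dagger\mathcal G_yf_n\big]$
> 2. $y_{t+1}\leftarrow\mathrm{Exp}_{y_t}(-\lambda\,\mathcal G_yg_n)$
> 3. $x_{t+1}\leftarrow\mathrm{Exp}_{x_t}(-\gamma w_t)$
>
> Return $\tilde x_n=x_{T+1}$. If an iterate leaves $\mathcal U_x\times\mathcal U_y$, stop and return $x_1$.

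### 3.1 Theoretical guarantees

**Theorem 5** (The $n^{-3/4}$ law). *Under Assumptions 1–4, every sequence of empirical solutions has the following properties.*

*(a) $R(\hat x_n)=O_P(1/n)$, and*

$$\Lambda\le\liminf_n n^{3/4}\,\mathbb ER(\hat x_n)\le\limsup_n n^{3/4}\,\mathbb ER(\hat x_n)<\infty.$$

*(b) If the noise is rich, then $n^{3/4}\,\mathbb ER(\hat x_n)\to\Lambda$. Moreover, for every $\tau>0$,*

$$n^{1/4}\,\mathbb P\big(R(\hat x_n)>\tau n^{-1/2}\big)\longrightarrow\sqrt2\int|[W]|\,\big(|[V]|^{1/2}-\tau^{1/2}\big)_+\,d\mathsf t.$$

*(c) If the noise is rich, then $\Lambda>0$ if and only if there are $z_1\ne z_2$ such that neither $[W]$ nor $[V]$ vanishes almost surely under the Gaussian conditioning*

$$U(z_1)=U(z_2),\qquad \nabla U(z_1)=0,\qquad\nabla U(z_2)=0.\tag{7}$$

**Proposition 6** (Arbitrary noise). *Under Assumptions 1–3, $\mathbb ER(\hat x_n)\le Cn^{-1/2}$. There is a fixed problem satisfying these assumptions on which $\mathbb ER(\hat x_n)\ge cn^{-1/2}$ for all large $n$.*

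**Theorem 7** (Clipping attains the optimal rate). *Under Assumptions 1–3, fix $0<\lambda\le1/L_g$ and a sufficiently small $\gamma>0$. There are $r,C>0$ with the following property. Start Algorithm 1 at an empirical solution, or at any point within distance $r$ of $\{x^\star\}\times M$, and take $T\ge C\log n$. Then, for every $\delta\in(0,1)$,*

$$\mathbb ER(\tilde x_n)\le\frac Cn,\qquad \mathbb P\Big(R(\tilde x_n)>\frac{C\log(e/\delta)}{n}\Big)\le\delta.$$

The rate $1/n$ is locally minimax optimal, by Le Cam's two-point argument. Add $\zeta\chi(x)$ to $f_\xi$, where $\chi$ is smooth with $\mathcal G\chi(x^\star)\neq0$ and $\zeta$ is an independent sign of mean $\pm\varepsilon/4$. The two $n$-sample laws have total variation distance at most $1/2$, while the two minimizers are at least $c\varepsilon$ apart.

**Intuition and proof techniques.** The empirical hyper-objective has jumps of size $\varepsilon$ where the selected minimizer switches. Reaching a jump at distance $\sqrt\varepsilon$ from $x^\star$ costs about $\varepsilon$ in true risk, so the empirical solution can profit from it. Such a jump is present with probability about $\sqrt\varepsilon$, which suggests the order $\varepsilon^{3/2}$.

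The proof must also control small jumps and nearly degenerate minima. We treat these together by bounding near-ties through the Laplacian of a convex function (Lemma 11). The clipped hypergradient avoids the problem because it is accurate to order $\varepsilon$ along the entire minimizer manifold.

**Remark 8** (The effect is specific to bilevel problems). If $f_\xi=\pm g_\xi$, as in joint minimization and min–max problems, then $V=\pm U$. Hence $[V]=0$ at every tie and $\Lambda=0$. The slow rate needs two levels that value a tied pair differently.

## 4 Examples

**Bandwidth selection for mode seeking.** Let $\mathcal U_x=[1/2,9/10]$ and let $\mathcal U_y$ be the disc of radius $2$ in $\mathbb R^2$. Let $\xi'$ have density $|\xi'|^2e^{-|\xi'|^2/2}/(4\pi)$, and let $\xi''$ be independent and uniform on the unit circle. With $p_x$ the centered Gaussian density of covariance $xI$, set

$$g_\xi(x,y)=-p_x(y-\xi'),\qquad f_\xi(x,y)=\tfrac12|y-\xi''|^2+x^4.$$

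The empirical lower level finds the mode of a kernel density estimate. Gaussian convolution gives

$$g(x,y)=-\frac{(x+u)e^{-u}}{2\pi(1+x)^2},\qquad u=\frac{|y|^2}{2(1+x)}.$$

So $\mathcal M^\star(x)$ is the circle $|y|^2=2(1-x^2)$, with nondegenerate radial Hessian. Also $F(x)=\frac32-x^2+x^4$ and $x^\star=2^{-1/2}$. Assumptions 1–3 hold.

If $\ell$ is a nonzero compactly supported distribution on $\mathbb R^2$, then $\ell*p_{x^\star}$ is nonconstant: it decays at infinity and has nonzero Fourier transform. Thus $\ell(g_\xi(x^\star,\cdot))$ has positive variance, and the noise is rich.

By the heat equation, $[W]$ contains second derivatives in $y$, so it is not a linear combination of the functionals in (7). The variable $[V]$ contains the independent term $-\langle z_1-z_2,\xi''\rangle$. Hence $0<\Lambda<\infty$. The empirically optimal bandwidth has risk $\Theta(n^{-3/4})$, and the clipped one has risk $O(1/n)$.

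**Degenerate noise.** Let $x\in[-1,1]$ and $y=(\theta,u)\in S^1\times[-2,2]$. For independent fair signs $\xi^{(1)},\xi^{(2)},\xi^{(3)}$, set

$$g_\xi=\tfrac12u^2+\xi^{(1)}u\sqrt{2+\cos\theta}+\xi^{(2)}x^2\cos\theta,\qquad f_\xi=x^2+\xi^{(3)}\cos\theta.$$

Assumptions 1–3 hold with $F(x)=x^2$. Write the sample means of the signs as $\varepsilon Z_i$. Minimizing $g_n$ over $u$ leaves a constant plus $\varepsilon(Z_2x^2-\varepsilon Z_1^2/2)\cos\theta$.

For large $n$, the event $\{Z_1^2,Z_2\in[1,2],\ Z_3\ge1\}$ has probability bounded below. On it, put $x_0^2=\varepsilon Z_1^2/(2Z_2)\in[\varepsilon/4,\varepsilon]$. For $|x|<x_0$ the selected angle is $0$, and $f_n\ge\varepsilon$. For $|x|>x_0$ it is $\pi$, and the infimum of $f_n$ is $x_0^2-\varepsilon Z_3\le0$. So (6) forces $R(\hat x_n)\ge\varepsilon/4$. This proves the lower bound in Proposition 6.

## 5 Conclusion

Compatibility removes the choice of lower-level minimizer from the population objective, but an empirical solution can still overfit through that choice. The cost is $\Lambda n^{-3/4}$ for rich noise and can reach order $n^{-1/2}$ otherwise. The kernel-preserving clip removes this cost in logarithmically many steps.

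**Limitations.** We assume compact minimizer manifolds and uniformly smooth sample losses, and our constants depend on the dimensions. Theorem 7 needs a starting point in the correct basin. We do not claim that clipping is the only way to recover the rate $1/n$.

## References

[1] M. Arbel and J. Mairal. Non-convex bilevel games with critical point selection maps. *NeurIPS*, 2022.

[2] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35(4), 2006.

[4] F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel. Learning theory for kernel bilevel optimization. arXiv:2502.08457, 2025.

[5] F. El Khoury, H. Zenati, N. Kallus, M. Arbel, and A. Bibaut. Parametric rates for nonparametric conditional-moment bilevel optimization. arXiv:2605.21341, 2026.

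[6] A. Han, B. Mishra, P. Jawanpuria, and A. Takeda. A framework for bilevel optimization on Riemannian manifolds. *NeurIPS*, 2024.

[7] W. S. Lee, P. L. Bartlett, and R. C. Williamson. The importance of convexity in learning with squared loss. *IEEE Transactions on Information Theory*, 44(5), 1998.

[8] Z. Li, Y. Zhang, L. Jones, M. Syed, W. Chang, and A. Han. Riemannian bilevel optimization under the Polyak–Łojasiewicz condition. *NeurIPS*, 2026.

[9] S. Masiha, Z. Shen, N. Kiyavash, and N. He. Select-then-differentiate: Solving bilevel optimization with manifold lower-level solution sets. arXiv:2605.09209, 2026.

[10] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7(1), 1987.

[11] Q. Rebjock and N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Mathematical Programming*, 213, 2025.

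[12] A. Shapiro, D. Dentcheva, and A. Ruszczyński. *Lectures on Stochastic Programming*. SIAM, 2009.

[13] A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*, 170, 2018.

## A Related Work

**Non-isolated lower-level minimizers.** Pseudoinverse hypergradients appear for gradient-flow selections in [1], for optimistic selections in [9], and under compatibility in [8]. Ties in optimistic selection are shown in [9] to create kinks. In these works, the objective being optimized has the Morse–Bott structure. Here the empirical objective loses it, and ties create jumps.

**Statistical bilevel optimization.** Classical sample-average theory gives excess risk of order $1/n$ at a smooth nondegenerate optimum. For a set of minimizers, it describes the optimal value through the minimum of a Gaussian field [12, Chapter 5]. For bilevel problems with a unique inner solution in function space, [4] proves generalization bounds of order $n^{-1/2}$ and [5] gives minimax-optimal hypergradient estimators. Slow rates caused by near-ties are known for nonconvex classes [7], with distributions chosen according to the target accuracy. In Theorem 5 the distribution is fixed. We know of no earlier result giving its exponent or constant.

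**Tools.** Lemma 11 is a continuous analogue of the isolation lemmas of [10, 3], proved by the classical covering argument for maximal functions. Algorithm 1 and its operator are due to [8]. Its statistical guarantee is the new part.

## B Proofs

Write $g_n=g+\varepsilon a$ and $f_n=f+\varepsilon b$, and let $K=1+\|a\|_{C^3}+\|b\|_{C^3}$, with norms taken on a fixed compact neighborhood of $\mathcal U_x\times\mathcal U_y$. By Assumption 1, $a$ and $b$ are normalized sums of bounded centered vectors in a Sobolev Hilbert space embedded in $C^3$. Their norms have bounded means, so the bounded-differences inequality gives

$$\mathbb P(K>C+t)\le e^{-t^2/C}.\tag{8}$$

Let $Y_n=(U_n,W_n,V_n)$ be the fields (3) formed from these $a,b$. On $M$, the $C^1$ norm bounds both the supremum and the Lipschitz constant.

### B.1 Supporting lemmas

**Lemma 9** (Reduction to the minimizer manifold). *Suppose $\varepsilon K\le c$, $x\in\mathcal U_x$ and $y\in\mathcal M_n(x)$.*

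*(i) $d(y,\mathcal M^\star(x))+|f_n(x,y)-F(x)|\le C\varepsilon K$.*

*(ii) If $|x|\le c$, there are a function $e$ on $M$ and a minimizer $z$ of $U_n+\langle x,W_n\rangle+e$ such that*

$$\|e\|_{C^1}\le C(K|x|^2+\varepsilon K^2),\qquad |f_n(x,y)-F(x)-\varepsilon V_n(z)|\le C(\varepsilon K|x|+\varepsilon^2K^2).$$

*Proof.* Use tubular coordinates $y=\mathrm{Exp}_z(u)$, with $z\in\mathcal M^\star(x)$ and $u$ normal. By compactness, a single tube radius works for all $x$ and makes $g$ uniformly strongly convex in $u$. Outside the tube, $g-g^\star$ is bounded below by a positive constant.

For small $\varepsilon K$, all empirical minimizers therefore lie in the tube, and $g_n$ is uniformly strongly convex in $u$. Its minimizer on each normal disc satisfies $|u|\le C\varepsilon K$. The stationarity equation then gives

$$u(x,z)=-\varepsilon H^\dagger\mathcal G_ya(x,z)+O(\varepsilon^2K^2).$$

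By compatibility and Taylor's formula, the value of $f_n$ at this point is

$$F(x)+\varepsilon\big(b-\langle H^\dagger\mathcal G_yf,\mathcal G_ya\rangle\big)(x,z)+O(\varepsilon^2K^2).\tag{9}$$

This proves (i).

For (ii), identify $\mathcal M^\star(x)$ with $M$ through $\sigma$. The base point of $y$ minimizes $\widetilde U:=\varepsilon^{-1}(\min_ug_n-g^\star(x))$ on $M$. In a local normal frame, $g-g^\star$ and its $u$-derivative vanish identically at $u=0$. So $g-g^\star$ and its $z$-derivative are $O(|u|^2)$. The envelope theorem now gives

$$\|\widetilde U-a(x,\sigma(x,\cdot))\|_{C^1}\le C\varepsilon K^2.$$

Also $a(x,\sigma(x,\cdot))=U_n+\langle x,W_n\rangle+O(K|x|^2)$ in $C^1$. Finally, the coefficient of $\varepsilon$ in (9) is $CK$-Lipschitz in $x$ and equals $V_n(z)$ at $x=0$. □

Comparing with $x^\star$ in (6) and using (i) gives

$$c\,d(\hat x_n,x^\star)^2\le R(\hat x_n)\le C\varepsilon K.\tag{10}$$

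This also holds when $\varepsilon K>c$, because $R$ is bounded. Together with (8), it proves the upper bound in Proposition 6.

Set $\eta=\varepsilon^{2/3}$ and $X=\{x:|x|\le\varepsilon^{0.45}\}$. Given $Y$, call $z$ *admissible at $x$* if it minimizes $U+\langle x,W\rangle+e$ for some $e$ with $\|e\|_{C^1}\le2\eta$.

Call $\hat x\in X$ a *model solution* if there is $\hat z$ admissible at $\hat x$ with the following property. For every $x\in X$, some $z$ admissible at $x$ satisfies

$$(\tfrac12-\varepsilon^{1/6})|\hat x|^2+\varepsilon V(\hat z)\le(\tfrac12+\varepsilon^{1/6})|x|^2+\varepsilon V(z)+5\varepsilon\eta.\tag{11}$$

**Lemma 10** (Gaussian approximation). *The sample can be coupled with $Y$ so that $\mathbb E\|Y_n-Y\|_{\mathsf H}^2\le Cn^{-29/30}$ and $\hat x_n$ is a model solution with probability $1-O(n^{-0.3})$.*

*Proof.* We use [13, Theorem 1.1]: for i.i.d. centered vectors in $\mathbb R^N$ of norm at most $B$, the normalized sum is within $\mathcal W_2$ distance $5\sqrt N B(1+\log n)/\sqrt n$ of the Gaussian with the same covariance.

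Apply this to the projection onto the first $\lceil n^{1/40}\rceil$ Laplace eigenfunctions of $M$. The sample fields are bounded in every Sobolev norm. By Weyl's law, the remaining parts of $Y_n$ and $Y$ have second moments smaller than any power of $n^{-1}$. The triangle inequality for $\mathcal W_2$ gives the coupling.

By Markov's inequality and (8), outside an event of probability $O(n^{-0.3})$ we have $\|Y_n-Y\|_{C^1}\le\eta$ and $K\le\varepsilon^{-0.02}$. Assume these bounds and take $n$ large. Then $\hat x_n\in X$ by (10).

For $x\in X$ we have $K|x|^2+\varepsilon K^2=o(\eta)$, so the point $z$ of Lemma 9(ii) is admissible at $x$. Since $\varepsilon K|x|\le\varepsilon^{0.2}|x|^2+\varepsilon^{1.76}$, the same lemma gives

$$\big|f_n(x,y)-F(x^\star)-\tfrac12|x|^2-\varepsilon V(z)\big|\le\varepsilon^{1/6}|x|^2+2\varepsilon\eta.$$

Substituting into both sides of (6) gives (11). □

For a continuous function $U$ with a global minimizer $z_0$, define its growth constant

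$$q(U):=\inf_{z\ne z_0}\frac{U(z)-U(z_0)}{d(z,z_0)^2}.$$

It vanishes if the minimizer is not unique.

Fix $Y^0$ and put $\psi(\omega)=-\min_MU^\omega$. This function is convex and $\max|\iota|$-Lipschitz. Its distributional Laplacian $m$ is therefore a nonnegative measure. Integrating against a cutoff shows that $m$ gives mass at most $C$ to every unit ball, uniformly in $Y^0$.

**Lemma 11** (Isolation). *For every bounded Borel set $A\subset\mathbb R^D$ and every $t>0$,*

$$\mathrm{Leb}\{\omega\in A:q(U^\omega)<t\}\le Ct\,m\big(A+B(0,Ct)\big),$$

*where $C$ does not depend on $Y^0$.*

*Proof.* Suppose $q(U^\omega)<t$, and let $z_0$ minimize $U^\omega$. By (4), there is $z$ with $p:=\iota(z_0)-\iota(z)\neq0$ and $U^\omega(z)-U^\omega(z_0)\le C_1t|p|^2$. The convex function

$$\chi(v)=\psi(\omega+v)-\psi(\omega)+\langle v,\iota(z_0)\rangle$$

satisfies $\chi(0)=0$ and $\chi(v)\ge\max\{0,\langle v,p\rangle-C_1t|p|^2\}$.

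Take $r=4C_1t|p|\le Ct$. On the cap $\{|v|=r,\ \langle v,p\rangle\ge r|p|/2\}$ we have $\chi\ge r|p|/4$. So the mean of $\chi$ over the sphere of radius $r$ is at least $cr^2/t$. By Jensen's formula for subharmonic functions, this mean equals

$$c_D\int_0^r s^{1-D}\,m(B(\omega,s))\,ds.$$

Hence some $s\in(0,r]$ satisfies $m(B(\omega,s))\ge cs^D/t$.

By Vitali's covering lemma, there is a disjoint family of these balls whose fivefold enlargements cover the set in question. Summing their volumes proves the claim. □

### B.2 Proof of Theorem 5

Let $h(r)=r$ or $h(r)=\mathbf 1\{r>\tau\}$. In both cases $0\le h(r)\le Cr$. We study $\varepsilon^{-1/2}\,\mathbb E\,h(R(\hat x_n)/\varepsilon)$ for large $n$. Put $\kappa=1+\|Y\|_{C^1}$ and $q=q(U)$, so that $q\le C\kappa$.

**Step 1: A bound for every model solution.** Taking $x=0$ in (11) gives

$$\tfrac14|\hat x|^2\le\varepsilon\big(V(z)-V(\hat z)\big)+5\varepsilon\eta.\tag{12}$$

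In particular, $|\hat x|^2\le C\varepsilon\kappa$.

Suppose $q>0$. If $z'$ is admissible at $x$, comparison with the minimizer $z_0$ of $U$ gives $q\,d(z',z_0)^2\le(\kappa|x|+2\eta)\,d(z',z_0)$. So the points in (12) satisfy $d(z,\hat z)\le(\kappa|\hat x|+4\eta)/q$. It follows that

$$|\hat x|^2\le C\big(\varepsilon^2\kappa^4/q^2+\varepsilon\eta\kappa/q\big).$$

With $s=q/\sqrt\varepsilon$, we have $\eta/q=\varepsilon^{1/6}/s\le C\kappa^{1/3}s^{-4/3}$. Combining the two bounds on $|\hat x|^2$ yields

$$h(R(\hat x)/\varepsilon)\le C\kappa^4\min\{1,(\sqrt\varepsilon/q)^{4/3}\}.\tag{13}$$

On the exceptional event of Lemma 10, replace $\hat x_n$ by a measurable model solution. One is obtained by minimizing $\frac12|x|^2+\varepsilon V(z)$ over the compact set $\{x\in X,\ z\in\arg\min(U+\langle x,W\rangle)\}$. By (10), (12) and Hölder's inequality, this changes $\mathbb E\,h(R/\varepsilon)$ by $O(n^{-0.27})=o(\sqrt\varepsilon)$. We may thus assume that $\hat x_n$ is always a model solution.

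Given $Y^0$, define

$$\nu_n(d\omega)=\varepsilon^{-1/2}\,\mathbb E\big[h(R(\hat x_n)/\varepsilon)\mid Y=Y^\omega\big]\,d\omega.$$

The quantity of interest is $\mathbb E\int\varphi_D\,d\nu_n$.

Let $A$ be a compact subset of a unit ball. Use the identity

$$\min\{1,(\sqrt\varepsilon/q)^{4/3}\}=\tfrac43\int_1^\infty s^{-7/3}\,\mathbf 1\{q<s\sqrt\varepsilon\}\,ds$$

in (13), and apply Lemma 11 for $s\le\varepsilon^{-1/2}$. This gives

$$\nu_n(A)\le C\sup_A\kappa^4\left(\int_1^{\varepsilon^{-1/2}}s^{-4/3}\,m\big(A+B(0,Cs\sqrt\varepsilon)\big)\,ds+\varepsilon^{1/6}\right).$$

With $\kappa_0=1+\|Y^0\|_{C^1}$, we conclude that

$$\nu_n(B(\omega,1))\le C(\kappa_0+|\omega|)^4,\qquad \limsup_n\nu_n(A)\le C\,m(A)\sup_A\kappa^4.\tag{14}$$

The first bound gives $\int\varphi_D\,d\nu_n\le C\kappa_0^4$. Gaussian norms have all moments, so the upper bound in (a) follows.

**Step 2: The limit near a simple tie.** Let $\omega_n$ converge to a point of $\mathcal T$, with $\Delta(\omega_n)=s\sqrt\varepsilon$ for a fixed $s>0$. Consider points admissible at $x=\sqrt\varepsilon\,\bar x_n$, where $\bar x_n\to\bar x$. They can accumulate only at $z_1$ or $z_2$.

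Compare such a point with the local minimizer of $U^{\omega_n}$ in the other well, and divide by $\sqrt\varepsilon$. Since $\eta=o(\sqrt\varepsilon)$, we obtain:

- accumulation at $z_2$ requires $\langle\bar x,[W]\rangle\ge s$;
- accumulation at $z_1$ requires $\langle\bar x,[W]\rangle\le s$.

Take any sequence of model solutions. By (12), $\hat x/\sqrt\varepsilon$ is bounded. Let $(\bar x,z_i)$ be a limit point of $(\hat x/\sqrt\varepsilon,\hat z)$. Put $Q=s^2/(2|[W]|^2)$, with $Q=\infty$ if $[W]=0$. Apply (11) with $x=0$, and with $x=\sqrt\varepsilon\,x'$ for any $x'$ satisfying $\langle x',[W]\rangle>s$. In the limit,

$$\tfrac12|\bar x|^2+V(z_i)\le\min\{V(z_1),\,V(z_2)+Q\}.$$

If $i=1$, this forces $\bar x=0$ and $[V]\le Q$. If $i=2$, then $\frac12|\bar x|^2\ge Q$, which forces $\frac12|\bar x|^2=Q\le[V]$. Therefore, unless $Q=[V]$,

$$R(\hat x)/\varepsilon\longrightarrow\begin{cases}Q,&Q<[V],\\0,&Q>[V].\end{cases}$$

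For $s<0$, the same holds with $-[V]$ in place of $[V]$. This convergence holds for every sequence of model solutions, so it passes to the conditional expectation defining $\nu_n$.

Near a simple tie, $q\ge c|\Delta|$. So (13) supplies the integrable bound $C\min\{1,|s|^{-4/3}\}$. Use $\Delta$ as a coordinate and substitute $\Delta=s\sqrt\varepsilon$. By dominated convergence, $\nu_n$ converges against continuous test functions supported near the tie to

$$\nu:=\frac{I_h}{|\nabla\Delta|}\,\mathcal H^{D-1}\big|_{\mathcal T},\qquad I_h=\int_0^{|[W]|\sqrt{2|[V]|}}h\Big(\frac{s^2}{2|[W]|^2}\Big)\,ds.$$

For the two choices of $h$, the integral $I_h$ equals, respectively,

$$\frac{\sqrt2}3\,|[W]|\,|[V]|^{3/2}\qquad\text{and}\qquad\sqrt2\,|[W]|\,\big(|[V]|^{1/2}-\tau^{1/2}\big)_+.$$

Let $\Sigma$ be the set of $\omega$ for which $U^\omega$ has a degenerate global minimizer or at least three global minimizers. Its complement is open, by the implicit function theorem. Near any $\omega$ with a unique nondegenerate minimizer, $q$ is bounded below, so $\nu_n\to0$ there by (13). Thus $\nu_n\to\nu$ vaguely on $\mathbb R^D\setminus\Sigma$. Fatou's lemma gives the lower bound in (a).

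**Step 3: Other singularities do not contribute.** Assume richness. We use Bulinskaya's lemma [2, Proposition 6.11]: a random $C^1$ map from a $j$-dimensional domain to $\mathbb R^{j+1}$, with locally bounded one-point densities, almost surely has no zero.

Fix $i\le D$ and consider the family $u=U+t\iota_i$, $t\in\mathbb R$. Three global minimizers would have vanishing gradients and equal values. These are $3k+2$ equations in the $3k+1$ unknowns $(t,z_1,z_2,z_3)$. A degenerate minimizer would give, in a chart, a unit vector $e$ with

$$\nabla u(z)=0,\qquad\nabla^2u(z)e=0,\qquad D^3u(z)[e,e,e]=0.$$

These are $2k+1$ equations in the $2k$ unknowns $(t,z,e)$.

In each system, the functionals are linearly independent and vanish on constants. By richness, they form a nondegenerate Gaussian vector. So almost surely neither system has a solution.

By Fubini's theorem, for almost every $Y^0$, almost every line parallel to a coordinate axis misses $\Sigma$. The measure $\partial_i^2\psi$ is the integral, over lines in direction $i$, of the second derivatives of the restrictions of $\psi$. Hence $m(\Sigma)=0$.

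The intersection of $\Sigma$ with any closed ball therefore has compact neighborhoods of arbitrarily small $m$-measure. By the second bound in (14), their limiting contribution is arbitrarily small. The first bound in (14) controls large $|\omega|$. Together with Step 2, this gives $\int\varphi_D\,d\nu_n\to\int\varphi_D\,d\nu$. Dominated convergence in $Y^0$, with bound $C\kappa_0^4$, proves (b).

**Step 4: Positivity.** Let $\mathcal Y\subset\mathsf H$ be the support of $Y$, which is the closed span of the $E_i$. If $\Lambda>0$, then $\mathcal Y$ contains a simple tie with $[W]\neq0$ and $[V]\ne0$.

Conversely, write such an element as $Y^0_*+\sum_{i\le D}\omega^*_iE_i$, with $Y_*^0$ in the support of $Y^0$. Since $\nabla\Delta\ne0$, a piece of $\mathcal T$ with both differences nonzero persists for all $Y^0$ near $Y^0_*$. This event has positive probability, so $\Lambda>0$.

Now fix $z_1\neq z_2$, and let $\mathcal Y'$ be the subspace of $\mathcal Y$ defined by (7). It is the support of the conditioned Gaussian. By richness and Hahn–Banach, the $U$-components of $\mathcal Y$ are dense modulo constants. A dense subspace is also dense in every closed subspace of finite codimension. So the simple ties at $(z_1,z_2)$ form a nonempty open subset of $\mathcal Y'$.

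Two proper closed subspaces cannot cover a nonempty open set. Hence some such tie has $[W]\neq0$ and $[V]\ne0$ exactly when neither vanishes identically on $\mathcal Y'$. This proves (c).

**Step 5: The typical error.** Return to the original $\hat x_n$, and suppose $\varepsilon K\le c$. By (10), the functions $e$ of Lemma 9(ii) at $x=0$ and $x=\hat x_n$ have $C^1$ norm at most $C\varepsilon K^2$. Repeat the comparison of Step 1 with $Y_n$ in place of $Y$, writing $q_n=q(U_n)\le CK$:

$$c|\hat x_n|^2\le C\varepsilon K\,\frac{K|\hat x_n|+\varepsilon K^2}{q_n}+C\varepsilon K|\hat x_n|+C\varepsilon^2K^2.$$

Thus $R(\hat x_n)\le C\varepsilon^2K^4/q_n^2$.

By Lemma 11, $q(U)>0$ almost surely. The functional $q$ is bounded below on a $C^2$ neighborhood of any such $U$. Lemma 10 then shows that $1/q_n$ is bounded in probability. Hence $R(\hat x_n)=O_P(1/n)$. □

### B.3 Proof of Theorem 7

Let $e_t=d(x_t,x^\star)$ and $d_t=d(y_t,\mathcal M^\star(x_t))$. We first derive estimates that hold while $e_t,d_t,\varepsilon K\le r_0$, for a small constant $r_0$.

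Let $z$ be the point of $\mathcal M^\star(x_t)$ nearest to $y_t$. After parallel transport, each empirical derivative in line 1 of Algorithm 1 is within $C(d_t+\varepsilon K)$ of its population counterpart at $(x_t,z)$.

The scalar function defining $\mathcal S[\cdot]^\dagger$ is Lipschitz on a neighborhood of $\{0\}\cup[\mu,L_g]$. A Lipschitz function of symmetric matrices is Lipschitz in the Frobenius norm. Since $\mathcal S[H]^\dagger=H^\dagger$ at $(x_t,z)$, formula (2) gives

$$\|w_t-\mathcal GF(x_t)\|\le C(d_t+\varepsilon K).\tag{15}$$

In normal coordinates at $z$, a population lower-level step maps the normal vector $u$ to $(I-\lambda H)u+O(|u|^2)$. So it contracts $d_t$ by the factor $1-\beta$, where $\beta=\lambda\mu/2$. Similarly, for small $\gamma$, an exact gradient step on $F$ contracts $e_t$ by the factor $1-\gamma\alpha$, where $2\alpha$ is the least eigenvalue of $\mathrm{Hess}\,F(x^\star)$.

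The sets $\mathcal M^\star(x)$ are Lipschitz in $x$ for the Hausdorff distance, through $\sigma$. Using (15), we obtain a constant $C_1$, independent of $\gamma$, such that

$$e_{t+1}\le(1-\gamma\alpha)e_t+C_1\gamma(d_t+\varepsilon K),$$
$$d_{t+1}\le(1-\beta)d_t+C_1\gamma(e_t+d_t)+C_1\varepsilon K.$$

Set $\Psi_t=e_t+(4C_1\gamma/\beta)\,d_t$. In the resulting bound on $\Psi_{t+1}$, the two terms of $\Psi_t$ are multiplied by $1-\gamma\alpha+4C_1^2\gamma^2/\beta$ and $1-3\beta/4+C_1\gamma$, respectively. For small $\gamma$, both factors are at most $1-\gamma\alpha/2$. Hence

$$\Psi_{t+1}\le(1-\gamma\alpha/2)\Psi_t+C\varepsilon K.$$

If $\Psi_1$ and $\varepsilon K$ are below suitable constants, induction keeps the iterates in the region where these estimates hold. The condition on $\Psi_1$ holds for a start within a small distance $r$ of $\{x^\star\}\times M$. When $\varepsilon K\le c$, it also holds at an empirical solution, by Lemma 9(i) and (10).

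After $T\ge C\log n$ steps, we get $e_{T+1}\le C\varepsilon K$, and therefore

$$R(\tilde x_n)\le CK^2/n.$$

When $\varepsilon K>c$, the same bound holds because $\tilde x_n\in\mathcal U_x$ and $R$ is bounded. Both conclusions now follow from (8). □
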